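# Tight Entropy Bounds for Interval Aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contiguous $m$-aggregation of a distribution $\mathbf p=(p_1,\dots,p_n)$ is obtained by cutting $\mathbf p$ into $m<n$ intervals and summing each of them. Cicalese and Vaccaro analyzed greedy algorithms for maximizing its entropy by comparing them with an upper bound from majorization theory, and stated an additive guarantee of $0.919\ldots$ bits. We determine how far this approach can go. For every $m\ge2$ we find the exact worst-case gap between the best contiguous $m$-aggregation and the best majorization bound. The gap is largest at $m=2$, where it equals $\log_2\frac{1+\sqrt2}{2}=0.2715\ldots$ bits, and it tends to $0.1705\ldots$ bits as $m\to\infty$. An algorithm using $O(n)$ operations always stays within this gap. We also show that no upper bound that ignores the order of the $p_i$ can certify a guarantee below $0.2715\ldots$ bits for $m=2$, or below $0.1692$ bits for large $m$.

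## I. Introduction

When an ordered alphabet is reduced, as in quantization or in the compression of histograms, usually only neighboring symbols may be merged. This paper measures how much information that restriction can cost.

Let $X$ be a random variable with distribution $\mathbf p=(p_1,\dots,p_n)$, where all $p_i>0$, and let $2\le m<n$. A partition of $\{1,\dots,n\}$ into $m$ classes defines a random variable $Y$, the class of $X$. Its distribution $\mathbf q$ is an *$m$-aggregation* of $\mathbf p$, and $I(X;Y)=H(\mathbf q)$. The aggregation is *contiguous* if all classes are intervals. Let $A_m(\mathbf p)$ be the largest entropy of an $m$-aggregation, and $C_m(\mathbf p)$ that of a contiguous one. Then
$$C_m(\mathbf p)\le A_m(\mathbf p)\le H(R_m(\mathbf p)),$$
where $R_m(\mathbf p)$ is the most uniform $m$-dimensional distribution that majorizes $\mathbf p$ [2]. Logarithms are natural, and entropies are in nats unless bits are mentioned.

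Our main result is that, for every $m\ge 2$,
$$\max_{\mathbf p}\,\big[H(R_m(\mathbf p))-C_m(\mathbf p)\big]=\Gamma_m,\tag{1}$$
where the maximum ranges over all $n>m$ and all $\mathbf p$. Here $\Gamma_m$ is an explicit number, given in Definition 1. The extremal distributions alternate between two values. The matching upper bound is achieved by a linear time algorithm.

We then consider the *price of contiguity*
$$\Delta_m=\sup_{\mathbf p}\,[A_m(\mathbf p)-C_m(\mathbf p)].$$
We show that its maximum over $m$ is $\ln\frac{1+\sqrt2}{2}$ and that $\Delta_m=\Gamma_m$ for $m=2,3,4,5,7$. For large $m$ we locate $\Delta_m$ between $0.1692$ and $0.1706$ bits.

Section II reviews earlier work. Section III constructs the extremal distributions, and Section IV presents the algorithm and proves (1). Section V treats the price of contiguity.

## II. Related work

Cicalese and Vaccaro [1] compute $C_m(\mathbf p)$ in time $O(n^2m)$. They also give two greedy algorithms, with stated additive errors of $1.061\ldots$ and $0.919\ldots$ bits. Both are compared with a distribution $\tilde{\mathbf q}$ that keeps the components of $\mathbf p$ larger than $2/m$ and spreads the remaining mass evenly. No lower bound is given there.

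Since $H(\tilde{\mathbf q})\ge H(R_m(\mathbf p))$, our benchmark is at least as sharp as theirs. In fact, the comparison with $\tilde{\mathbf q}$ claimed in [1, Lemma 4] needs repair. For $m=2$ and $\mathbf p=(1-2\varepsilon,\varepsilon,\varepsilon)$, the distribution $\tilde{\mathbf q}$ is uniform, and its entropy exceeds $C_2(\mathbf p)$ by almost one bit. We do not use that lemma.

The bound $H(R_m(\mathbf p))$ is due to Cicalese, Gargano and Vaccaro [2]. They show that computing $A_m(\mathbf p)$ is strongly NP-hard, and that Huffman merging, which disregards contiguity, comes within $0.08608$ bits of the bound. Sason [3] extends the latter result to Rényi entropies. Identity (1) is the exact counterpart for intervals of the bound in [2].

Cole and Karloff [4] use rounding to approximate maximum entropy summary trees within any additive $\varepsilon$. Bruno and Vaccaro [5] study contiguous aggregations under a bound on the entropy instead of on $m$. Both papers compare with an optimum that obeys the same structural constraint, so neither bounds the cost of the constraint itself. Conversely, our lower bounds concern this cost. They do not concern the difficulty of approximating $C_m(\mathbf p)$, which is computable in polynomial time.

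Counting disjoint pairs of neighbors is a device already used in [1] and [5]. The weights in the first case of Lemma 6 were suggested by the midpoint rule of Gilbert and Moore [6], applied with a random shift.

## III. The extremal distributions

We write $\mathbf a\preceq\mathbf b$ if $\mathbf b$ majorizes $\mathbf a$, padding with zeros when needed [7]. Let $\theta>0$ be the unique solution of
$$\sum_{i=1}^n\min\{p_i/\theta,1\}=m.\tag{2}$$
The distribution $R_m(\mathbf p)$ consists of the components $p_i\ge\theta$, completed to length $m$ by copies of $\theta$.

**Lemma 1** ([2, Lemmas 2–4]). *Every $m$-aggregation of $\mathbf p$ majorizes $\mathbf p$, and so does $R_m(\mathbf p)$. Every $m$-dimensional distribution that majorizes $\mathbf p$ also majorizes $R_m(\mathbf p)$, and hence has entropy at most $H(R_m(\mathbf p))$.*

Put $f(t)=t\ln t$, with $f(0)=0$. A nonnegative vector $(v_i)$ with sum $W$ has, after normalization, entropy $\ln W-\frac1W\sum_if(v_i)$. Merging two entries $x,d$ increases $\sum_i f(v_i)$ by
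$$G(x,d)=f(x+d)-f(x)-f(d).$$
The function $G$ is symmetric, homogeneous of degree one, and increasing and concave in each argument. We always denote its partial derivatives by
$$c=\ln(1+d/x),\qquad a=\ln(1+x/d).$$
Thus $G=cx+ad$ and $e^{-a}+e^{-c}=1$. For $s,d>0$, differentiation gives
$$\max_{x>0}\,[G(x,d)-sx]=-d\ln(1-e^{-s}),\tag{3}$$
attained at $x=d/(e^s-1)$.

**Definition 1.** For integers $1\le j\le k$, put $\delta=j/(k+1)$ and $r=k+1-j$. Define
$$g(k,j)=\max_{x>0}\frac{j\ln\delta+r\,G(x,\delta)}{kx+j},\qquad \Gamma_m=\max_{m/2\le k<m}g(k,m-k).\tag{4}$$

The ratio in (4) is negative for small $x$, positive for large $x$, and tends to $0$ as $x\to\infty$. So its maximum exists and is positive. By (3), $\xi=e^{-g(k,j)}$ is the unique positive root of
$$\xi^{k/r}+(\delta\xi)^{(k+1)/r}=1.\tag{5}$$
For $m=2$ this reads $\xi+\xi^2/4=1$, so $\Gamma_2=\ln\frac{1+\sqrt2}2=0.1882\ldots$ Solving (5) gives the following rounded values.

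| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| maximizing $k$ | 1 | 2 | 3 | 3 | 4 | 5 | 6 |
| $\Gamma_m$ in bits | .2716 | .2356 | .2020 | .2016 | .2037 | .1969 | .1874 |

**Lemma 2.** *Let $1\le j\le k$, $m=k+j$, $x>0$ and $W=kx+j$. Let*
$$\mathbf p=\tfrac1W(\delta,x,\delta,x,\dots,x,\delta),\tag{6}$$
*with $k$ copies of $x$ and $k+1$ copies of $\delta$. Then $H(R_m(\mathbf p))-C_m(\mathbf p)$ is at least the ratio in (4). If $j$ divides $k+1$, so is $A_m(\mathbf p)-C_m(\mathbf p)$.*

*Proof.* Build the intervals of a contiguous $m$-aggregation from left to right. Exactly $2k+1-m=r$ times, an entry is appended to an interval containing its left neighbor. By the monotonicity of $G$, each such step costs at least $G(x,\delta)$. Since $(k+1)f(\delta)=j\ln\delta$, we obtain
$$C_m(\mathbf p)\le\ln W-\frac{kf(x)+j\ln\delta+rG(x,\delta)}W.\tag{7}$$

Let $\mathbf v$ consist of $k$ copies of $x/W$ and $j$ copies of $1/W$. Its entropy is $\ln W-kf(x)/W$. Since $j$ ones majorize $k+1$ copies of $\delta$, we have $\mathbf p\preceq\mathbf v$, and Lemma 1 gives the first claim. If $j$ divides $k+1$, then $\mathbf v$ is an aggregation of $\mathbf p$, which gives the second. ∎

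For $m=2$, the best choice of $x$ gives $\mathbf p=\big(\frac{2-\sqrt2}4,\frac{\sqrt2}2,\frac{2-\sqrt2}4\big)$.

To describe large $m$, define for $0<t<1$
$$w(t)=t^{1/(1-t)},\qquad\omega(t)=(1-t)\ln(1+w(t)),\qquad\gamma=\max_t\omega(t).$$
Taking $s=\ln(1+w(t))$ in (3) yields
$$(1-t)G(x,d)+d\ln t\le\omega(t)(x+d),\tag{8}$$
with equality when $d/x=w(t)$. In particular,
$$f(d)+(1-d)G(x,d)\le\gamma(x+d)\qquad(0\le d\le1,\ x>0).\tag{9}$$

The derivative of $\omega$ is $(w/t-G(1,w))/(1+w)$, which has the sign of $1-T(t)$, where
$$T(t)=\frac{t\,G(1,w)}{w}=\frac{t\ln(1/t)}{1-t}+t\Big(1+\frac1w\Big)\ln(1+w).$$
Both $w(t)$ and the two summands of $T$ increase with $t$. Also $T(0.37)<0.99$ and $T(0.38)>1.01$. Hence $\omega$ has a unique maximizer $t^*\in(0.37,0.38)$, and
$$w(t^*)<0.211,\qquad 0.118<\omega(3/8)\le\gamma<0.63\ln1.211<0.121.$$
Numerically, $\gamma$ equals $0.1705\ldots$ bits.

**Lemma 3.** *For all $m\ge2$ we have $\gamma\le\Gamma_m\le\gamma(1+2/m)$. For $m\ge3$ we have $\Gamma_m<\Gamma_2$.*

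*Proof.* Put $N=k+1$. The numerator in (4) equals $N[f(\delta)+(1-\delta)G(x,\delta)]$. The denominator equals $N(x+\delta)-x$, which is at least $k(x+\delta)$. So (9) gives $g(k,j)\le\gamma(1+1/k)$. Both upper bounds follow, because $k\ge m/2$ and $1.5\cdot0.121<\Gamma_2$.

For the lower bound with $m=2,\dots,6$, take $k=1,2,3,3,4$ respectively and $x=2$. In each case the ratio in (4) exceeds $0.138$.

For $m\ge7$, let $N$ be an integer nearest to $(m+1)/(1+t^*)$, and put $k=N-1$ and $j=m-k$. Then $N\ge6$, and $\tau=\delta/t^*$ satisfies
$$|\tau-1|\le\frac{1+t^*}{2t^*N}<\frac2N.$$
In particular $0<\delta<1$, so $1\le j\le k$.

Choose $x=\delta/w(t^*)$. Then (8) is an equality at $t=t^*$, and $G(x,\delta)=\delta/t^*=\tau$ because $T(t^*)=1$. Therefore the numerator in (4), minus $\gamma$ times the denominator, equals
$$\delta\Big[\frac{\gamma}{w(t^*)}-N(\tau-1-\ln\tau)\Big].$$
This is positive, since
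$$N(\tau-1-\ln\tau)\le\frac{N(\tau-1)^2}{2\min\{\tau,1\}}\le\frac2{N-2}\le\frac12<\frac{0.118}{0.211}.\qquad∎$$

## IV. A linear time algorithm that meets the bound

The algorithm first shortens the input to fewer than $2m$ entries without changing $R_m$. It then merges some disjoint pairs of neighbors.

> **Algorithm 1: Pair-and-Merge$(\mathbf p,m)$**
>
> 1. Compute $\theta$ from (2) and divide all components by $\theta$.
> 2. Scan from left to right. Append the next component to the current interval if the sum stays at most $1$, and start a new interval otherwise. Let $y_1,\dots,y_\ell$ be the resulting sums.
> 3. If $\ell$ is odd, set aside a largest entry among $y_1,y_3,\dots,y_\ell$, and call it $z$. Group the remaining entries into $k=\lfloor\ell/2\rfloor$ pairs of neighbors.
> 4. Merge the $r=\ell-m$ pairs $(y,y')$ with the smallest values of $G(y,y')$. Multiply all entries by $\theta$ and return the result $\mathbf q$.

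Write $\bar y=\min\{y,1\}$. Step 2 forms only sums that are at most $1$, so $\sum_i\bar y_i=m$. Neighbors satisfy $\bar y_i+\bar y_{i+1}>1$. It follows that $\ell\ge m$ and $k<m$, so $0\le r\le k$. Thus step 4 is well defined and returns a contiguous $m$-aggregation.

We count arithmetic operations, comparisons and logarithms at unit cost. The left side of (2) is monotone in $\theta$. Testing it at the median of the undecided components decides for half of them on which side of $\theta$ they lie. With linear time selection [8], step 1 therefore takes $O(n)$ operations, and so does the whole algorithm.

The analysis rests on the next inequality. It says that no configuration of pairs is worse than the alternating ones in (6).

**Lemma 4.** *Let $1\le j\le k$ be integers and $r=k+1-j$. Let $\Gamma\in[\gamma,\Gamma_2]$ satisfy $\Gamma\ge g(k,j)$. Suppose that $x_i\ge1$ and $0\le d_i\le z\le1$ for $i=1,\dots,k$, and that $z+\sum_id_i=j$. Then*
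$$f(z)+\sum_{i=1}^kf(d_i)+\min_{|I|=r}\sum_{i\in I}G(x_i,d_i)\le\Gamma\Big(j+\sum_{i=1}^kx_i\Big).\tag{10}$$

We prove it in Section IV-A, with the help of a monotonicity property.

**Lemma 5.** *Let $j\ge1$ and $\Gamma\ge\gamma$. For real $K>j-1$, put $\delta=j/(K+1)$ and*
$$S(K)=\max_{x\ge1}\big[j\ln\delta+(K+1-j)G(x,\delta)-\Gamma(Kx+j)\big].$$
*Then $S(K)+\Gamma K$ is nondecreasing in $K$.*

*Proof.* By (3), the maximizer $x$ is unique and continuous in $K$. We may therefore differentiate with $x$ held fixed. Using $G=cx+a\delta$, we find
$$S'(K)+\Gamma=-\delta+G-\delta(1-\delta)a-\Gamma(x-1)=(x-1)(c-\Gamma)+(a\delta^2-\delta+c).$$

If $x=1$, then $c\ge\delta-\delta^2/2$ and $a\ge\ln2$, so this is positive.

If $x>1$, then $(K+1-j)c=\Gamma K$, so $c\ge\Gamma>0.118$. Also $c<\ln2$, because $\delta<x$. Moreover $a=-\ln(1-e^{-c})\ge\ln(1/c)$. The concave function $c\ln(1/c)$ exceeds $0.252$ at both $c=0.118$ and $c=\ln2$. Hence $4ac>1$, and the quadratic $a\delta^2-\delta+c$ is positive. ∎

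**Lemma 6.** *The output of Algorithm 1 satisfies $H(\mathbf q)\ge H(R_m(\mathbf p))-\Gamma_m$.*

*Proof.* Put $W=1/\theta=\sum_i y_i$. The entries $y_i>1$ are exactly the scaled components of $\mathbf p$ that exceed $1$. Hence
$$V:=W\big(H(R_m(\mathbf p))-H(\mathbf q)\big)=\sum_{i=1}^m f(Wq_i)-\sum_{i:\,y_i>1}f(y_i).$$
We must show that $V\le\Gamma_mW$.

The entry set aside, if there is one, contributes $f(\bar z)$ to $V$. With each pair $(y,y')$ we associate
$$d=\bar y+\bar y'-1\in(0,1],\qquad x=y+y'-d\ge1.$$
If the pair is not merged, it contributes $f(\bar y)+f(\bar y')$. By convexity this is at most $f(d)+f(1)=f(d)$.

If the pair is merged and $d<1$, it contributes $f(x+d)-f(x)=f(d)+G(x,d)$. Indeed, either both entries are below $1$ and $x=1$, or the entries are $d$ and $x$.

Merging a pair raises its contribution by $G(y,y')$. So step 4 minimizes $V$ over all choices of $r$ pairs. Denote the parameters of the pairs by $(d_i,x_i)$.

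*Case 1: $\ell$ is even, or $z\ge1$.* Here $r=\sum_i(1-d_i)$. The sum of the $r$ smallest of $k$ numbers is at most any combination of them with weights in $[0,1]$ that total $r$. Take the weights $1-d_i$, which vanish when $d_i=1$. By (9) and Lemma 3,
$$V\le\sum_i\big[f(d_i)+(1-d_i)G(x_i,d_i)\big]\le\gamma W\le\Gamma_mW.$$

*Case 2: $\ell$ is odd and $z<1$.* Every pair contains an entry of odd index, and $d\le\min\{\bar y,\bar y'\}$. Hence $d_i\le z<1$ for all $i$. The number $j=z+\sum_id_i$ equals $m-k$ and satisfies $1\le j\le k$. Furthermore $r=k+1-j$ and $W=j+\sum_ix_i$. Thus $V$ is at most the left side of (10). By Lemma 3, we may apply Lemma 4 with $\Gamma=\Gamma_m$. ∎

Lemmas 2, 3 and 6 together give the main result.

**Theorem 1.** *For every $m\ge2$,*
$$\max_{\mathbf p}\,[H(R_m(\mathbf p))-C_m(\mathbf p)]=\Gamma_m,$$
*and the maximum is attained by a distribution of the form (6). For every $\mathbf p$, Algorithm 1 uses $O(n)$ operations and returns a contiguous $m$-aggregation of entropy at least $H(R_m(\mathbf p))-\Gamma_m$. Moreover,*
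$$\gamma\le\Gamma_m\le\min\Big\{\ln\frac{1+\sqrt2}2,\ \gamma\Big(1+\frac2m\Big)\Big\}.$$

### A. Proof of Lemma 4

We allow pairs to occur with fractional multiplicities. We show that a worst counterexample would use a single kind of pair with $d>0$, and then rule this out by Lemma 5.

**Step 1: a relaxation.** For $\lambda\ge0$ and $0\le d\le1$, let
$$P_\lambda(d)=f(d)+\max_{x\ge1}\big[\min\{G(x,d),\lambda\}-\Gamma x\big].$$
Note that $P_\lambda(0)=-\Gamma$. A *profile* consists of $\lambda\ge0$, $z\in(0,1]$, and weights $\nu(d)>0$ on finitely many points $d\in[0,z]$, such that
$$\sum_d\nu(d)=k,\qquad\sum_d\nu(d)\,d=j-z.$$
These conditions force $z\ge j/(k+1)$. The value of a profile is
$$\Psi=f(z)-\Gamma j-(j-1)\lambda+\sum_d\nu(d)P_\lambda(d).$$

Let $\lambda$ be the $r$-th smallest of the numbers $G(x_i,d_i)$. Then the minimum in (10) equals $\sum_i\min\{G(x_i,d_i),\lambda\}-(j-1)\lambda$. Letting $\nu$ count the $d_i$, we see that it suffices to prove $\Psi\le0$ for every profile.

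By (3), $G(x,d)-\Gamma x$ is maximized on $x\ge1$ at
$$x^*(d)=\max\{1,d/(e^\Gamma-1)\}<9.$$
The maximum defining $P_\lambda(d)$ can be restricted to $[1,x^*(d)]$. So $P_\lambda(d)$ is jointly continuous, and it does not depend on $\lambda$ once $\lambda\ge\Lambda:=G(9,1)$.

For fixed $\lambda$, $z$ and points, optimizing the weights is a linear program with two equality constraints. Two points therefore suffice. By compactness, some profile maximizes $\Psi$ among all profiles. If $j=1$, then $\Psi$ is nondecreasing in $\lambda$, and we take $\lambda=\Lambda$. Fix such a maximizer and assume, for a contradiction, that $\Psi>0$.

For $0\le\sigma\le1$, the inequality $\min\{G,\lambda\}\le(1-\sigma)G+\sigma\lambda$ gives
$$P_\lambda(d)\le\sigma\lambda+F(d,\sigma),\tag{11}$$
where
$$F(d,\sigma)=\max_{x\ge1}\big[\sigma f(d)+(1-\sigma)(f(x+d)-f(x))-\Gamma x\big].$$
The function $F$ is convex in $d$, and $F(d,d)\le\Gamma d$ by (9). If $z=1$, then (11) with $\sigma=d$ gives $\Psi\le-\Gamma$. Hence $z<1$.

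**Step 2: locating the weights.** Define $0\le\alpha\le\beta$ by $G(x^*(\alpha),\alpha)=\lambda=G(1,\beta)$. For $d>0$, let $x_\lambda(d)$ solve $G(x,d)=\lambda$. There are three regimes:

- For $d\le\alpha$, we have $P_\lambda(d)=\max_{x\ge1}[f(x+d)-f(x)-\Gamma x]$, which is strictly convex.
- For $\alpha\le d\le\beta$ with $d>0$, we have $P_\lambda(d)=Q(d):=f(d)+\lambda-\Gamma x_\lambda(d)$, and $x_\lambda(d)\ge1$.
- For $d\ge\beta$, we have $P_\lambda(d)=f(d)+\lambda-\Gamma$.

No point $d>\beta$ carries weight. Otherwise we could move it to $d-\varepsilon/\nu(d)$ and replace $z$ by $z+\varepsilon$. This increases $\Psi$, because $f$ is strictly convex and $d\le z$.

No point $d$ with $0<d<\min\{\alpha,z\}$ carries weight either. Otherwise, dividing its weight equally between $d\pm\varepsilon$ would increase $\Psi$.

Call a point $d>0$ with positive weight *active*, and let $K$ be the total weight of the active points. There is at least one active point, since $j-z>0$.

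**Step 3: there is only one active point.** Suppose there are several. Then $\alpha<z$, and all of them lie in $[\alpha,\beta]$. In particular $\lambda>0$. Also $j\ge2$, since $\lambda=\Lambda$ would give $\alpha\ge1$.

Let $b$ be the largest active point. Moving another active point $d$ up and $b$ down, with their weighted sum preserved, cannot increase $\Psi$. Hence
$$Q'(d)\le Q'(b)\quad\text{for every active }d.\tag{12}$$

With $x=x_\lambda(d)$, implicit differentiation gives
$$Q'(d)=1+\ln d+\Gamma\,\frac ac,\qquad Q''(d)=\frac1d\Big(1-\frac{\Gamma\lambda^2}{x(x+d)c^3}\Big).$$
If $x\ge2d$, then $\lambda\ge d\,G(2,1)=d\ln(27/4)$. The inequality $\ln(1+1/\rho)\le1/\sqrt{\rho(\rho+1)}$, with $\rho=x/d$, also gives
$$x(x+d)c^3\le d^2c\le d^2\ln(3/2).$$
Since $0.118\ln^2(27/4)>0.42>\ln(3/2)$, we get $Q''(d)<0$ whenever $x\ge2d$.

The function $x_\lambda$ is decreasing, so (12) forces $x_\lambda(b)<2b$. At $b$ we then have $a/c<\ln3/\ln(3/2)<3$, and so
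$$Q'(b)-1<\ln z+3\Gamma.\tag{13}$$

Next we vary $\lambda$. For $\lambda'>\lambda$ and active $d$, we have
$$P_{\lambda'}(d)\ge f(d)+\lambda'-\Gamma x_{\lambda'}(d),$$
and $\partial x_\lambda/\partial\lambda=1/c$. Maximality therefore implies
$$K-(j-1)\le\Gamma\sum\nu(d)/c,$$
where, here and below, sums run over the active points. Using $f(z)\le0$, $\lambda=cx+ad$ and (12), we obtain
$$
\begin{aligned}
\Psi&\le-\Gamma j+\sum\nu(d)\big[f(d)-\Gamma x+\Gamma\lambda/c\big]\\
&=-\Gamma j+\sum\nu(d)\,d\,(Q'(d)-1)\\
&\le-\Gamma j+(j-z)(Q'(b)-1).
\end{aligned}
$$
As $\Psi>0$, this gives $Q'(b)-1>\Gamma$. By (13), $\ln(1/z)<2\Gamma$. Hence $1/z<e^{2\Gamma_2}<3/2$, and
$$(1-z)\ln(1/z)<\Gamma z.\tag{14}$$

On the other hand, each active $d$ has $x\ge1\ge d$, so $\lambda\ge G(d,d)>d$. Applying (8) with $t=d/\lambda$ gives $Q(d)\le d(1+\Gamma+\ln\lambda)$. Since $j-z\ge1$ and $\lambda-1-\ln\lambda\ge0$, it follows that
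$$
\begin{aligned}
\Psi&\le f(z)-\Gamma z+(1-z)\lambda-(j-z)(\lambda-1-\ln\lambda)\\
&\le f(z)-\Gamma z+1+\ln\lambda-z\lambda\\
&\le(1-z)\ln(1/z)-\Gamma z.
\end{aligned}
$$
The last step uses $1+\ln(z\lambda)\le z\lambda$. By (14) we get $\Psi<0$, a contradiction.

**Step 4: conclusion.** The profile now has weight $K$ at $d=(j-z)/K$ and weight $k-K$ at $0$. From $d\le z<1$ we get $K>j-1$ and $z\ge j/(K+1)$. Applying (11) with $\sigma=(j-1)/K$ gives
$$0<\Psi\le f(z)-\Gamma j+K\,F\Big(\frac{j-z}K,\sigma\Big)-\Gamma(k-K).$$

With $K$ fixed, the right side is a convex function of $z$ on $[j/(K+1),1]$. At $z=1$ it is at most $-\Gamma$, because $F(\sigma,\sigma)\le\Gamma\sigma$. So it is positive at $z=j/(K+1)$, where it equals $S(K)-\Gamma(k-K)$.

Lemma 5 now gives $S(k)>0$. This means that the ratio in (4) exceeds $\Gamma$ for some $x$, contrary to $\Gamma\ge g(k,j)$. ∎

## V. The price of contiguity

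Theorem 1 leaves open whether some other benchmark could support a much better guarantee. Let $U_m(\mathbf p)$ be any upper bound on $C_m(\mathbf p)$ that is invariant under permutations of the components. Both $H(\tilde{\mathbf q})$ and $H(R_m(\mathbf p))$ are of this kind. Every aggregation becomes contiguous after a suitable permutation, so $U_m(\mathbf p)\ge A_m(\mathbf p)$. Consequently, no algorithm for contiguous aggregation can always come within less than $\Delta_m$ of such a bound.

**Theorem 2.** *For every $m\ge2$ we have $\Delta_m\le\Gamma_m$, with equality for $m\in\{2,3,4,5,7\}$. In particular, $\max_m\Delta_m=\ln\frac{1+\sqrt2}2$. Moreover,*
$$\tfrac23\ln\big(1+3^{-3/2}\big)\le\liminf_{m\to\infty}\Delta_m\le\limsup_{m\to\infty}\Delta_m\le\gamma.$$
*In bits, the two outer quantities are $0.1692\ldots$ and $0.1705\ldots$*

*Proof.* The upper bounds follow from Lemma 1 and Theorem 1. For the listed values of $m$, the maximizing $k$ in the table is such that $j=m-k$ divides $k+1$. So Lemma 2 gives equality.

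For large $m$, take $j=\lfloor(m+1)/4\rfloor$ and $k=m-j$. Then $3j\le k+1\le3j+3$, so $\delta\le1/3$ and $\delta\to1/3$. Use the distribution (6) with $x=\delta/w(\delta)$. By the equality case of (8),
$$j\ln\delta+rG(x,\delta)=(k+1)\,\omega(\delta)(x+\delta)\ge\omega(\delta)W.$$

Now form an unconstrained aggregation. Leave each copy of $x$ alone. Group the copies of $\delta$ into $j-1$ classes of three and one class of at most six. The former have mass at most $1$ and the latter at most $2$. Hence
$$A_m(\mathbf p)\ge\ln W-\frac{kf(x)+2\ln2}{W}.$$
Together with (7), this gives $\Delta_m\ge\omega(\delta)-(2\ln2)/W$. Since $W\ge j\to\infty$, the right side tends to $\omega(1/3)=\frac23\ln(1+3^{-3/2})$. ∎

We have not determined $\Delta_m$ for the remaining values of $m$. The obstacle is that the small components of (6) cannot always be packed into $j$ classes of equal mass. Asymptotically, the remaining uncertainty is less than $0.0013$ bits.
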